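# The Price of Individual Observation Errors in Tracking a Drifting Global Reward

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents who cannot communicate lose nothing against a central controller if they all see the same global reward. We determine what they lose when each sees it with an individual error and the expected rewards drift. Let δ be the drift per slot, σ the size of the errors, D the total noise level, and B a bound on the depth of the local optima of the reward. We assume fixed numbers of agents and actions, known parameters, Gaussian or suitably smooth bounded noise, and a horizon of at least 1/δ. Up to one logarithmic factor, the minimax time-average regret of a controller is δ + (D²δ)^{1/3}. Distributed agents pay the additional term (B²σ²δ³)^{1/7} if the drift is fixed in advance, and (Bδσ/D)^{1/2} if it can react to the entire past. These terms matter only when the noise is small, but then errors that are harmless to a controller can cost the agents a polynomial factor. Under reactive drift and without common noise, arbitrarily small errors raise the regret for general rewards from δ to √δ, and adding common noise can lower it. Among the reward classes defined by an informative partition, with ties allowed, only the fully informative class escapes the additional terms. The lower bounds cover all protocols, including those that signal through the reward. The matching algorithm needs no reward gap and no shared randomness.

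**Index Terms**—Multi-agent learning, multi-armed bandits, global feedback, accuracy drift, reward informativeness, minimax regret.

## I. Introduction

We consider a team whose members choose actions separately and observe only a noisy copy of one overall reward. Xu, Tekin, Zhang and van der Schaar [1] introduced this model and showed that it has two sides. If the copies are identical, each agent can simulate the others, and the team does as well as a central controller. If the copies carry individual errors, this simulation can fail permanently. They designed algorithms that tolerate errors, accelerated them for *informative* rewards, and extended them to drifting rewards. Their work leaves open how much individual errors must cost the best possible team, and which reward structure removes that cost.

Drift makes the question sharp. In a fixed environment the team must agree on a good joint action once. Under drift it must keep changing its joint action, and its members must change together. The drift bound of [1] does not reach this situation. It requires the best joint action to lead by more than twice the drift at all times, and then the best joint action never changes.

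In this paper, we remove the gap assumption and find the minimax regret up to one logarithmic factor. The setting is a fixed team with known drift and noise parameters, smooth noise, and a horizon of at least 1/δ. The answer depends on the *trap depth* B. This is the largest loss that the team may have to accept in order to move between two joint actions, one agent at a time. There are three main consequences.

1. **Tiny errors can have a polynomial price.** Suppose that rewards are arbitrary, there is no common noise, and the errors are as small as the drift δ of a single slot. A controller then has time-average regret of order δ. The best distributed team has regret of order $\delta^{5/7}$.
2. **The error-free case can be a discontinuity.** Suppose in addition that the drift can react to the past. The regret is then of order δ without errors, and at least of order $\sqrt\delta$ with errors of any positive size.
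3. **Informativeness decides the exponent.** Fully informative rewards allow the centralized rate at every noise level. A partition with even one group of two agents gives the same rate as having no structure at all.

The exponent has a short explanation. To keep the regret at ε, the team must make a decision every ε/δ slots. Averaged over that period, an individual error has size $\sigma\sqrt{\delta/\varepsilon}$. Two agents therefore fall on opposite sides of a decision threshold with probability about $\sigma\sqrt{\delta/\varepsilon}/\varepsilon$, and each such event costs about B. The loss per slot is $B\sigma\delta^{3/2}\varepsilon^{-5/2}$, which equals ε when $\varepsilon=(B^2\sigma^2\delta^3)^{1/7}$. We prove that no protocol avoids this loss, and that one protocol incurs essentially no more.

Section II discusses earlier work and Section III gives the model. Section IV states the lower bounds, and Section V presents the algorithm. Section VI derives the minimax rates, Section VII illustrates them, and Section VIII concludes. The longer proofs are in the appendices.

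## II. Related Works

Chang, Jafarnia-Jahromi and Jain [2] study essentially the model of [1] under the name of information asymmetry. With hidden actions and independent rewards, their algorithm and its refinement [4] follow a fixed exploration schedule and need a unique optimum. Chang and Lu [3] obtain square-root regret when actions are visible, by letting an agent deviate to announce a decision. For top-K identification, [5] reports a constant-factor penalty for decentralization. These four papers treat stationary rewards. Peng [6] treats non-stationary decentralized bandits in which agents communicate over a graph.

For a single learner, Besbes, Gur and Zeevi [7] found the cube-root rate under a variation budget. Krishnamurthy and Gopalan [8] proved the rate $\delta^{1/3}$, up to logarithms, for two slowly varying Bernoulli arms. Our centralized benchmark is their rate with the noise level made explicit, and we do not claim it as new. Resting an arm for a time determined by its gap is an idea from [8], [9].

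In collision models, players must choose different arms. Bubeck and Budzinski [10] use random decision boundaries to coordinate such players, and Liu and Sellke [11] turn these boundaries into lower bounds. An adaptive adversary can force linear regret [12]. Against an oblivious adversary, Gan [13] attains the centralized exponent, in part by transmitting a private seed through the rewards.

Our algorithm borrows the transmission of a seed from [12], [13], signalling by deliberate deviations from [3], [14], and randomized rounding from [10] and from replicable learning [15]. Trap depth is the critical height used in simulated annealing [16]. The discontinuity at zero error is reminiscent of Rubinstein's electronic mail game [17]. What is new here is the pair of distributed rates, their lower bounds against all protocols, and an agreement procedure whose cost is governed by the trap depth. Table I summarizes the comparison.

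| | [1] | [2]–[4] | [7], [8] | This work |
|---|---|---|---|---|
| Individual errors, no messages | Yes | Yes | No | Yes |
| Drifting rewards | Yes | No | Yes | Yes |
| Guarantee when the best arm changes | No | No | Yes | Yes |
| Minimax rate in terms of the error size | No | No | No | Yes |

TABLE I. Comparison with existing works.

## III. System Model

### A. Observations and drift

There are $N\ge2$ agents with a common clock. Agent $n$ has a finite action set $\mathcal A_n\supseteq\{0,1\}$. An *arm* is a joint action $a\in\mathcal A=\prod_n\mathcal A_n$, and $K=|\mathcal A|$. In slot $t$ the expected rewards form a *table* $\mu_t:\mathcal A\to[0,1]$. If the team plays $a(t)$, agent $n$ observes only

$$r_t^n=\mu_t(a(t))+sZ_t+\sigma\xi_t^n .$$

Here $sZ_t$ is the common noise and $\sigma\xi_t^n$ is the individual error. We take $s,\sigma\in[0,1]$, put $D=s+\sigma$, and read $\sigma/D$ as $0$ when $D=0$.

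All $Z_t$ and $\xi^n_t$ are independent, with a known density $f$ that satisfies two conditions.

- **(N1)** $f$ has mean zero and is the law of $\psi(\zeta)$, where $\zeta$ is standard normal and $\psi$ is 1-Lipschitz.
- **(N2)** $\sqrt f$ is absolutely continuous and $\int((\sqrt f)')^2\le4$.

The standard normal density qualifies. So does $\cos^2(\pi z/2)$ on $[-1,1]$ (Appendix A), which gives bounded noise as in [1].

We use the drift condition of [1]. For some $c\in(0,1]$ and some integer $\Gamma\ge1$,

$$|\mu_t(a)-\mu_{t'}(a)|\le c\quad\text{whenever }|t-t'|\le\Gamma. \tag{1}$$

Put $\delta=c/\Gamma$. Then $|\mu_t(a)-\mu_{t'}(a)|\le c+\delta|t-t'|$ for all $t,t'$. The abstract and introduction describe the case $\Gamma=1$, where $c=\delta$.

### B. Reward structure

Two arms are *adjacent* if they differ in the action of exactly one agent. A *path* is a sequence of successively adjacent arms.

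**Definition 1 (Trap depth).** A table $\mu$ has depth at most $B$ if any two arms $a,a'$ are joined by a path on which $\mu\ge\min\{\mu(a),\mu(a')\}-B$.

Fix $B\in[0,1]$. An environment is *admissible* if it always satisfies (1) and all its tables have depth at most $B$.

Let $\ell\ge N$ be an integer such that, in each table that can occur, every arm $a$ is joined to an optimal arm by a path of at most $\ell$ steps on which $\mu\ge\mu(a)-B$. The choice $\ell=K$ is always valid. If $B=1$, every table is allowed and $\ell=N$ is valid.

**Definition 2 (Informativeness [1]).** A table is informative for a partition of the agents if each group has a joint action that is a best reply to every choice of the other agents. It is *fully informative* if this holds for the partition into singletons.

Unlike [1], we allow ties in this definition, since a drifting optimum passes through ties.

**Lemma 1.** Fully informative tables have depth $0$, with $\ell=N$.

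*Proof.* Switch the agents one at a time to their dominant actions. The reward never decreases, and every starting arm reaches the same final arm, which is therefore optimal. ∎

### C. Regret

Let $\Delta_t(a)=\max_b\mu_t(b)-\mu_t(a)$ be the gap of arm $a$. The regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_t(a(t))$.

In a *distributed algorithm*, each agent acts on its own observations and private coins. A *controller* sees all observations and selects the whole arm, possibly at random. Both know the parameters of the model.

An *oblivious* environment fixes its tables in advance. An *adaptive* environment chooses $\mu_t$ from everything that occurred before slot $t$, including noise, coin tosses and any shared seed. The three rates of interest are

$$\begin{aligned}
\varepsilon_{\rm cen}&=c+(D^2\delta)^{1/3},\\
\varepsilon_{\rm obl}&=\varepsilon_{\rm cen}+(B^2\sigma^2\delta^3)^{1/7},\\
\varepsilon_{\rm ad}&=\varepsilon_{\rm cen}+(B\delta\sigma/D)^{1/2}.
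\end{aligned}$$

Throughout, $\gamma$ and $C$ denote positive absolute constants.

## IV. Limits on the Robustness of Distributed Algorithms

### A. Scenarios with a central controller

We first record the benchmark.

**Proposition 1.** Let $T\ge1/\delta$. For every controller there is an admissible oblivious environment with fully informative tables in which $R(T)/T\ge\gamma N^{-1/3}\varepsilon_{\rm cen}$.

*Proof.* See Appendix B. ∎

### B. Scenarios with distributed agents

Proposition 1 of [1] shows that one particular algorithm is fragile under individual errors. The next result applies to every algorithm.

**Theorem 1.** Let $T\ge1/\delta$. For every distributed algorithm there are

1. an admissible oblivious environment with $R(T)/T\ge\gamma N^{-1/3}\varepsilon_{\rm obl}$, and
2. an admissible adaptive environment with $R(T)/T\ge\gamma N^{-1/3}\varepsilon_{\rm ad}$.

Both statements remain true if the agents share a random seed and see the played arm after every slot.

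*Proof.* See Appendix C. ∎

The hard tables have two isolated peaks whose heights drift. While the team stays on the peaks, each agent behaves exactly as if it were choosing the peak alone. Any exchange of information therefore requires a visit to the valley between them.

## V. The Round-and-Veto Algorithm

The agents round their gap estimates on a randomly shifted grid, so that they usually reach the same decision without signalling. An agent whose estimate is close to a grid line vetoes this silent agreement and announces its own decision by lowering the reward. The main point is that whenever a decision is needed, some agent knows a deviation that everyone can detect and that costs little more than $B$. The other agents need not know which deviation it is.

### A. Description of the Algorithm

There is a *seeded mode* for oblivious environments and a *deterministic mode* for adaptive ones.

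**Knowledge, Counters and Estimates.** Let $m'=(B\sigma/(K\delta^2))^{2/7}$ in seeded mode and $m'=(B\sigma/(D\delta))^{1/2}$ in deterministic mode. Set

$$m=\left\lceil\max\{1,(D/(K\delta))^{2/3},m'\}\right\rceil,\qquad q=\lceil\log_2(4NK/\delta)\rceil,\qquad H=18\ell,$$

$$L=3Kqm,\qquad \eta=c+\delta L+2D\sqrt{q/m},\qquad J=\lceil1/\eta\rceil .$$

A *window* has $m$ slots, a *frame* has $3Kq$ windows, and an *epoch* has $J$ frames. The algorithm restarts in each epoch.

In each frame, every *awake* arm receives an integer *label* $z\ge0$ and then sleeps for the next $z$ frames. The *anchor* is the first arm, in a fixed order, that received label $0$ in the preceding frame. At the start of an epoch all arms are awake and the anchor is a fixed arm. The team plays the anchor whenever nothing else is prescribed. An agent that meets an impossible instruction plays action $0$ until the epoch ends.

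**Phase Transition.** Each frame has the four phases below, in fixed positions. They occupy $K+1+NK+(K+1)q$ windows. This is at most $3Kq$, because $K\ge4$ and $q\ge\max\{5,N\}$.

**Prescribed Actions.**

*(i) Measurement phase.* Each arm has its own window, in which it is played if it is awake. Let $y^n(a)$ be agent $n$'s average observation there. For awake $a$, put

$$g^n(a)=\max_{b\text{ awake}}y^n(b)-y^n(a).$$

*(ii) Rounding phase.* This phase has one window. Each agent obtains an offset $U^n$ and uses a margin $\rho$.

- In deterministic mode, $U^n=r_t^n/D$ for the first slot $t$ of the window, and $\rho=5\sigma\sqrt q/D$. Both are $0$ if $D=0$.
- In seeded mode, $\rho=2\sigma\sqrt{q/m}/\eta$. At the start of the epoch, each agent privately draws $\omega^n$ uniformly from $\{j2^{-q}:0\le j<2^q\}$. Until the first message of the epoch, $U^n=0$. Afterwards, $U^n$ is the number $\omega$ contained in that message.

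For each awake arm, agent $n$ computes $v^n(a)=g^n(a)/(4\eta)+U^n$ and proposes the label

$$z^n(a)=\max\{0,\lfloor v^n(a)\rfloor-\lfloor U^n\rfloor-H\}. \tag{2}$$

It is *unsure* if some $v^n(a)$ is at distance less than $\rho$ from an integer. In seeded mode, every agent also counts as unsure until the first message of the epoch.

A *door* of agent $n$ is a pair $(a,b)$ of arms differing only in its own action, such that $a$ is awake, $g^n(a)\le\eta H/2$, and the number

$$d=\begin{cases}y^n(a)-y^n(b)-2\eta,& b\text{ awake},\\ \eta(z+H),& b\text{ asleep with label }z\end{cases}$$

is at least $5\eta$. Let $S^n=\{a\text{ awake}:g^n(a)\ge3\eta H\}$. The door is *cheap* if $S^n\neq\emptyset$ and

$$d\le B+\min_{a'\in S^n}g^n(a')+2\eta. \tag{3}$$

To *beep* through $(a,b)$ in a window where $a$ is prescribed, agent $n$ plays $b_n$ for the first $\lceil5\eta m/d\rceil\le m$ slots. An agent $k$ *hears* a beep if its average over that window is less than $y^k(a)-2\eta$.

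*(iii) Veto phase.* Each pair $(n,a)$ has a window. It is used only if $a$ is awake and no beep has yet been heard in this frame. In that case $a$ is prescribed, and agent $n$ beeps if it is unsure and has a cheap door $(a,b)$, using the first such $b$. The first agent to beep is the *speaker*. The position of the window tells everyone $n$ and $a$.

*(iv) Message phase.* If there is a speaker, its arm $a$ is prescribed for $(K+1)q$ windows. The speaker sends its $K$ proposals, with zeros for sleeping arms, followed in seeded mode by $\omega^n$. Each number takes $q$ bits. A 1 is sent as a beep through the same door, and a 0 as silence. Everyone adopts the transmitted labels for the awake arms. If there is no speaker, each agent adopts its own proposals.

### B. Analysis of the Regret

Assume $\eta\le1$; otherwise Theorem 2 will be immediate. Fix an epoch. Let $\mathcal E$ be the event that the following hold for every agent $n$ and every window:

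- the average of $sZ_t+\sigma\xi_t^n$ has absolute value at most $2D\sqrt{q/m}$;
- the average of $\xi_t^n$ has absolute value at most $2\sqrt{q/m}$;
- $|\xi^n_t|\le2\sqrt q$ in the first slot.

**Lemma 2 (Agreement).** In any admissible environment, the following hold on $\mathcal E$ in every frame $i$.

(a) For every agent $n$, awake arm $a$ and slot $t$ of the frame, $|y^n(a)-\mu_t(a)|\le\eta$ and $|g^n(a)-\Delta_t(a)|\le2\eta$.

(b) In each veto or message window that is used, every agent hears a beep exactly when one is sent. A beep adds at most $30\eta m+6d$ to the regret of the prescribed arm.

(c) All agents adopt the same labels, and these are the proposals of one agent.

(d) If $a$ receives label $z$, then $\Delta_t(a)\le6\eta(z+H)$ throughout frames $i,\dots,i+z+1$. If $z\ge1$, then also $\Delta_t(a)\ge2\eta(z+H)$ throughout these frames.

*Proof.* See Appendix D. ∎

**Theorem 2.** Let $T\ge1/\delta$. Round-and-Veto satisfies

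$$\frac{R(T)}T\le C\ell q\left[c+K\delta+(KD^2\delta)^{1/3}+\Psi\right], \tag{4}$$

where

1. $\Psi=(K^5B^2\sigma^2\delta^3)^{1/7}$ for the seeded mode, in every admissible oblivious environment;
2. $\Psi=K(B\delta\sigma/D)^{1/2}$ for the deterministic mode, in every admissible adaptive environment.

A controller can achieve (4) with $\Psi=0$ in either kind of environment.

*Proof.* See Appendix E. ∎

## VI. Minimax Regret and Reward Informativeness

Let $\bar R_{\rm obl}$ and $\bar R_{\rm ad}$ be the minimax values of $R(T)/T$ for distributed algorithms against admissible oblivious and adaptive environments. Let $\bar R_{\rm cen}$ be the value for a controller against either kind.

**Theorem 3.** For $T\ge1/\delta$ and each $\star\in\{\mathrm{cen},\mathrm{obl},\mathrm{ad}\}$,

$$\gamma N^{-1/3}\varepsilon_\star\le\bar R_\star\le C_K\,\varepsilon_\star\ln(2/\delta),$$

where $C_K$ depends only on $K$.

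*Proof.* Combine Proposition 1, Theorem 1, and Theorem 2 with $\ell=K$. Note that $N\le\log_2K$. ∎

In [1], informativeness improves the coefficient of the regret. Under drift it determines the exponent.

**Theorem 4.** Let $T\ge1/\delta$, and fix a partition known to the agents. Let the environments range over all those that satisfy (1) and whose tables are informative for this partition.

1. If all groups are singletons, all three minimax values obey the bounds of Theorem 3 with rate $\varepsilon_{\rm cen}$.
2. Otherwise, they obey the bounds of Theorem 3 with $B=1$.

*Proof.* The upper bounds follow from Theorem 2, using Lemma 1 in the first case. The tables of Appendix B are informative for every partition, which gives the lower bound with rate $\varepsilon_{\rm cen}$.

In the second case, number the agents so that 1 and 2 share a group, and consider the tables (6) of Appendix C with $B=1$. For that group, its part of the higher peak is always a best reply. For any other group, the all-zero action is always a best reply. These tables are thus informative, and the proof of Theorem 1 applies. ∎

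## VII. Illustrative Results

The examples below follow from Theorem 3. We fix the action sets and omit logarithmic factors.

### A. Impact of the error size

Take $\Gamma=1$, $B=1$, $s=0$ and $\sigma=\delta^\alpha$. Table II gives the exponent $\beta$ for which the minimax time-average regret is $\delta^\beta$. Larger is better.

| Error size | Controller | Distributed, oblivious | Distributed, adaptive |
|---|---|---|---|
| $0\le\alpha\le1/4$ | $(1+2\alpha)/3$ | $(1+2\alpha)/3$ | $(1+2\alpha)/3$ |
| $1/4\le\alpha\le1$ | $(1+2\alpha)/3$ | $(3+2\alpha)/7$ | $1/2$ |
| $1\le\alpha\le2$ | $1$ | $(3+2\alpha)/7$ | $1/2$ |
| $2\le\alpha<\infty$ | $1$ | $1$ | $1/2$ |
| $\sigma=0$ | $1$ | $1$ | $1$ |

TABLE II. Minimax regret exponents.

For general parameters,

$$(B^2\sigma^2\delta^3)^{1/7}=\big[(D^2\delta)^{1/3}\big]^{3/7}\big[(B\delta\sigma/D)^{1/2}\big]^{4/7}.$$

Hence both additional terms are at most $(D^2\delta)^{1/3}$ when $D^4\ge B^3\delta$. In particular, at any fixed positive noise level and with $\Gamma=1$, distributed agents attain the centralized rate $\delta^{1/3}$.

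### B. Common noise can help

Take $\Gamma=1$, $B=1$, $\sigma=\delta$ and an adaptive environment. The regret is $\delta^{1/2}$ when $s=0$, but only $\delta^{5/7}$ when $s=\delta^{4/7}$. Common noise gives the agents a nearly common rounding offset that the environment cannot predict. At this noise level it recovers the oblivious rate.

## VIII. Conclusions

For a fixed team with known parameters and $T\ge1/\delta$, we determined the cost of individual observation errors under drift up to one logarithmic factor. The cost is negligible for fully informative rewards and for noisy feedback. For accurate feedback and deep local optima, it can be polynomially larger than the cost of learning itself.

The dependence on $K$ in (4) is not claimed to be optimal, and we do not know whether the logarithm can be removed. Trap depth is a worst-case parameter, so a narrower class of tables of positive depth may admit a better rate.

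## Appendix A: Properties of the Noise

Caffarelli's theorem [18] states that a density $e^{-V}$ on an interval with $V''\ge1$ is a 1-Lipschitz image of the standard normal law. For $f=\cos^2(\pi z/2)$ we have $V''\ge\pi^2/2$ and $\int((\sqrt f)')^2=\pi^2/4$. So this density satisfies (N1) and (N2).

We use four standard facts. Let $Z$ have density $f$.

**(F1)** $\mathbb E\exp(yZ)\le\exp(y^2/2)$ for all real $y$. This is Gaussian concentration applied to $\psi$.

**(F2)** If $\mathbf Z$ has independent coordinates with density $f$, the total variation distance between $v+\mathbf Z$ and $v'+\mathbf Z$ is at most $2\|v-v'\|_2$. Indeed, (N2) gives $\int(\sqrt{f(z-u)}-\sqrt{f(z)})^2dz\le4u^2$. This squared Hellinger distance is subadditive over products, and its square root bounds total variation.

**(F3)** For $\kappa\ge1/2$ and real $v$, $\Pr(\operatorname{dist}(v+\kappa Z,\mathbb Z)<\rho)\le18\rho$. Indeed, $\int|f'|\le4$ by Cauchy–Schwarz. The density $f_\kappa$ of $\kappa Z$ therefore satisfies $\sum_{j\in\mathbb Z}f_\kappa(z+j)\le1+\int|f_\kappa'|\le9$.

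**(F4)** (Maurey–Pisier inequality [19].) If $u$ is Lipschitz and $\zeta$ is a standard Gaussian vector of any dimension, then $\mathbb E|u(\zeta)-\mathbb Eu(\zeta)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla u(\zeta)\|_2$.

## Appendix B: Proof of Proposition 1

We may randomize an oblivious environment, because some realization has at least the average regret. Use the fully informative tables

$$\mu_t(a)=\tfrac12+x_t\mathbf 1\{a_1=1\}.$$

Independent uniform choices $x_t=\pm c/2$ satisfy (1) and give $R(T)/T\ge c/4$.

**Blocks.** The following construction is also used in Appendix C. Given $\lambda\in[4\delta,1]$, put

$$h=\lfloor\lambda/(4\delta)\rfloor,\qquad\varepsilon=h\delta\in[\lambda/8,\lambda/4].$$

Divide time into blocks of $3h\le1/\delta\le T$ slots. Each complete block has an amplitude $x\in[-\varepsilon,\varepsilon]$. In its $j$-th slot,

$$x_t=x\min\{j/h,\;1,\;(3h-j)/h\}.$$

After the last complete block, $x_t=0$. The sequence changes by at most $\delta$ per slot, so (1) holds. The middle $h$ slots of a block form its *plateau*. There are at least $T/(6h)$ complete blocks, so

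$$\text{expected regret at least }\varepsilon h/32\text{ in every complete block}\ \Longrightarrow\ R(T)/T\ge\lambda/1536. \tag{5}$$

**The noise term.** Take $\lambda=\frac14(D^2\delta/N)^{1/3}\le1$. If $\lambda<4\delta$, the bound $c/4$ suffices. Otherwise choose $x=\pm\varepsilon$ uniformly and independently in each block.

Condition on the history before a block. In each slot, draw two independent copies of the noise, one to be used if $a_1=1$ and one otherwise. This does not change the law of the process.

The amplitude can now be absorbed as a shift of the first copy. We shift its $3h$ variables $Z_t$ if $s\ge\sigma$, and its $3hN$ variables $\xi^n_t$ otherwise. By (F2), the two signs give laws at total variation distance at most $8\varepsilon\sqrt{3hN}/D$. This is below $1/2$, because $\varepsilon^2h=\varepsilon^3/\delta\le D^2/(4096N)$.

Each plateau slot thus has expected regret at least $\varepsilon/4$, and (5) completes the proof. ∎

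## Appendix C: Proof of Theorem 1

A controller can simulate the team, so by Proposition 1 it suffices to treat the two additional terms. We may assume $B,\sigma>0$.

### 1) Two peaks

Suppose that $4\delta\le\lambda\le\sqrt{B\delta}$. Then $\lambda\le\lambda^2/(4\delta)\le B/4$, so the blocks of Appendix B are defined. Moreover,

$$\varepsilon\le\varepsilon h=\varepsilon^2/\delta\le B/16 .$$

Let $P=(0,\dots,0)$ and $Q=(1,1,0,\dots,0)$, and set

$$\mu_t(P)=\tfrac12,\qquad\mu_t(Q)=\tfrac12+x_t,\qquad\mu_t(a)=\tfrac12-\tfrac B2\ \text{ otherwise}. \tag{6}$$

These tables have depth at most $B/2$. Every arm other than $P$ and $Q$ has gap at least $B/2$.

Fix a block, and condition on the shared seed and the entire earlier history. In each slot draw three independent copies of the noise: one for $P$, one for $Q$, and one for the other arms. Let $W\in\mathbb R^{6h}$ collect the variables $Z_t$ of the first two copies.

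For $n\in\{1,2\}$, define the *solo run* of agent $n$ by running its policy through the block with its own coins and the following feedback. Whenever it selects $0$, it receives its observation for $P$. Otherwise it receives its observation for $Q$. If arms are visible, it is told that $P$ or $Q$, respectively, was played.

Let $Y_n=1$ if the solo run selects action $1$ in at least half of the plateau slots, and $Y_n=0$ otherwise. Put

$$p(x,W)=\Pr(Y_1=1\mid W)\quad\text{under amplitude }x.$$

Let $\mathcal R(x,W)$ be the expected regret of the real team in the block, given $W$.

**Lemma 3.** Write $p=p(x,W)$.

(i) $\mathcal R(x,W)\ge\frac B2\min\{p,1-p\}$.

(ii) $\mathcal R(x,W)\ge\frac{|x|h}2(1-p)$ if $x>0$, and $\mathcal R(x,W)\ge\frac{|x|h}2p$ if $x<0$.

(iii) The function $p$ is $(4\sqrt h/\sigma)$-Lipschitz in $x$ and $(2s/\sigma)$-Lipschitz in $W$.

*Proof.* Suppose that the real team plays only $P$ and $Q$ in the block. By induction over slots, agents 1 and 2 then act exactly as in their solo runs. In particular, $Y_1=Y_2$.

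Hence $Y_1\ne Y_2$ forces regret at least $B/2$. Given $W$, the two solo runs depend on disjoint sets of errors and coins, so they are independent. Therefore $\Pr(Y_1\ne Y_2\mid W)\ge\min\{p,1-p\}$, which proves (i).

If $x>0$ and $Y_1=0$, the real team either leaves $\{P,Q\}$ or plays $P$ on at least half of the plateau. Both cost at least $xh/2$, since $xh\le B$. The case $x<0$ is symmetric. This proves (ii).

The solo run of agent 1 is a randomized function of its $6h$ potential observations. These equal a vector determined by $(x,W)$ plus independent errors of scale $\sigma$. Changing $x$ to $x'$ moves that vector by at most $\sqrt{3h}|x-x'|$. Changing $W$ to $W'$ moves it by $s\|W-W'\|_2$. Now (F2) gives (iii). ∎

### 2) Oblivious environments

Take $\lambda=(B^2\sigma^2\delta^3)^{1/7}$. If $\lambda<4\delta$ or $\lambda^3\le\sigma^2\delta$, Proposition 1 suffices. Otherwise $\lambda^7=B^2\delta^2\cdot\sigma^2\delta\le B^2\delta^2\lambda^3$, so $\lambda\le\sqrt{B\delta}$ and Lemma 3 applies.

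Draw $x$ uniformly from $[-\varepsilon,\varepsilon]$, independently in each block. Fix $W$ and consider two cases.

If $p(\cdot,W)$ never equals $1/2$ on $[-\varepsilon,\varepsilon]$, it stays on one side of $1/2$ by continuity. Part (ii), applied to the amplitudes of the unfavourable sign, gives $\mathbb E_x\mathcal R(x,W)\ge\varepsilon h/16$.

Otherwise, by (iii), $p\in[1/4,3/4]$ on a subinterval of length at least $\min\{\varepsilon,\sigma/(16\sqrt h)\}$. Part (i) gives

$$\mathbb E_x\mathcal R(x,W)\ge\min\Big\{\frac B{16},\frac{B\sigma}{256\,\varepsilon\sqrt h}\Big\}\ge\frac{\varepsilon h}2 .$$

The last step uses $B\ge16\varepsilon h$ and $B\sigma=\lambda^{7/2}\delta^{-3/2}\ge128\,\varepsilon^2h^{3/2}$. Averaging over $W$ and the history, and applying (5), proves part 1.

### 3) Adaptive environments

Take $\lambda=(B\delta\sigma/D)^{1/2}\le\sqrt{B\delta}$. As before, we may assume $\lambda\ge4\delta$. At the start of each block, the environment computes the continuous function $\bar p(x)=\mathbb E_Wp(x,W)$ from the history.

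If $\bar p(\varepsilon)\le1/2$, it chooses $x=\varepsilon$. Failing that, if $\bar p(-\varepsilon)\ge1/2$, it chooses $x=-\varepsilon$. In both cases (ii) gives expected regret at least $\varepsilon h/4$.

Otherwise it chooses the smallest $x\in[-\varepsilon,\varepsilon]$ with $\bar p(x)=1/2$. We claim that

$$\theta:=\Pr\big(\tfrac14<p(x,W)<\tfrac34\big)\ge\frac\sigma{64D}.$$

This is clear if $\theta\ge1/8$, so assume $\theta<1/8$. From $\frac12\le\Pr(p\ge\frac34)+\frac34\theta+\frac14$ we get $\Pr(p\ge\frac34)\ge\frac18$. Symmetrically, $\Pr(p\le\frac14)\ge\frac18$.

Write $W=\psi(\zeta)$ coordinatewise, and let $u(\zeta)$ be $p(x,W)$ clipped to $[1/4,3/4]$. The two probability bounds give $\mathbb E|u-\mathbb Eu|\ge1/16$. The gradient of $u$ has norm at most $2s/\sigma$, and it vanishes almost everywhere on the level sets $u=1/4$ and $u=3/4$. Thus (F4) gives $1/16\le4s\theta/\sigma$, which proves the claim.

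By (i), the expected regret of the block is at least

$$\frac{B\theta}8\ge\frac{\lambda^2}{512\,\delta}\ge\frac{\varepsilon h}{32}.$$

Now (5) proves part 2. ∎

## Appendix D: Proof of Lemma 2

We use induction over frames. By the statements for earlier frames, all agents begin with the same labels, awake set, anchor and seed, if there is one. By (d), every sleeping arm has a positive gap throughout the frame. So in each slot all optimal arms are awake. Let $\tau$ be the first slot of the frame.

**(a)** Within the frame each mean varies by at most $c+\delta L$. Each window's average noise is at most $2D\sqrt{q/m}$ in absolute value. This gives the bound on $y^n$. The bound on $g^n$ follows because the optimal arms are awake.

**(b)** We first show that every door satisfies

$$d\le\mu_t(a)-\mu_t(b)\le6d\quad\text{throughout the frame}. \tag{7}$$

If $b$ is awake, (a) places the difference in $[d,d+4\eta]$, and $d\ge5\eta$. If $b$ is asleep, then $\Delta_t(b)\in[2d,6d]$ by (d), while $0\le\Delta_t(a)\le\eta H/2+2\eta\le d$. This proves (7).

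Without a beep, a listener's window average and its estimate $y^k(a)$ are both within $\eta$ of $\mu_\tau(a)$. They differ by at most $2\eta$, so nothing is heard. By (7), a beep lowers the window average by at least $5\eta$, so it is heard. Its extra regret is at most $6d\lceil5\eta m/d\rceil\le30\eta m+6d$.

**(c)** By (a) and (2), every proposal is at most $1/\eta\le1/\delta<2^q$, so it fits in $q$ bits. If there is a speaker, (b) shows that everyone identifies it and decodes its message. If all proposals of all agents are zero, there is nothing to prove.

Suppose then that nobody speaks and some proposal is positive. The corresponding gap estimate exceeds $4\eta H$. By (a), every agent's estimate for that arm exceeds $4\eta H-4\eta\ge3\eta H$. Hence every $S^n$ is nonempty. Let $a'$ minimize $\Delta_\tau$ over $\bigcup_nS^n$. Then

$$3\eta H-2\eta\le\Delta_\tau(a')\le\min_{S^n}g^n+2\eta\quad\text{for every }n. \tag{8}$$

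Take a path of at most $\ell$ steps from an optimal arm of $\mu_\tau$ to $a'$ on which all gaps are at most $\Delta_\tau(a')+B$. Let $(a,b)$ be its first step for which $b$ is asleep or $\mu_\tau(a)-\mu_\tau(b)\ge9\eta$. Such a step exists, since otherwise $\Delta_\tau(a')\le9\ell\eta=\eta H/2$, contrary to (8).

Let $n$ be the agent that moves in this step. The arm $a$ is awake and $\Delta_\tau(a)\le9(\ell-1)\eta$, so $g^n(a)\le\eta H/2$. If $b$ is awake, then $d\ge9\eta-4\eta=5\eta$. If $b$ is asleep, then $d\ge\eta H\ge5\eta$. So $(a,b)$ is a door of agent $n$. By (7),

$$d\le\Delta_\tau(b)\le B+\Delta_\tau(a'),$$

and (8) shows that the door is cheap.

Agent $n$ did not beep, so it is not unsure. All its numbers $v^n(\cdot)$ are therefore at distance at least $\rho$ from the integers. These numbers include $U^n$, because $g^n$ vanishes on some arm. In seeded mode, the seed must already have been delivered, so all offsets are equal.

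For any other agent $k$, the common noise cancels and $\mathcal E$ gives

$$\frac{|g^k(\cdot)-g^n(\cdot)|}{4\eta}\le\frac{8\sigma\sqrt{q/m}}{4\eta}=\frac{2\sigma\sqrt{q/m}}{\eta}\le\frac\sigma D .$$

When $\sigma>0$, the first inequality is strict almost surely, since the errors have densities; we remove the exceptional null set from $\mathcal E$. In deterministic mode we also have $|U^k-U^n|\le4\sigma\sqrt q/D$. In either mode, therefore, $v^k(\cdot)$ and $U^k$ differ from $v^n(\cdot)$ and $U^n$ by less than $\rho$ if $\sigma>0$, and not at all if $\sigma=0$. All the floors in (2) agree, so all proposals agree.

The adopted proposals include a zero label, so the next anchor exists.

**(d)** Let $g$ be the estimate behind the adopted label $z$. By (2), $g<4\eta(z+H+1)$. If $z\ge1$, then also $g>4\eta(z+H-1)$.

By (a), the true gap is within $2\eta$ of $g$ throughout frame $i$. Over the following $z+1$ frames it changes by at most $2\eta(z+1)$. Both claims follow from $8\eta+2\eta z\le2\eta(z+H)$. ∎

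## Appendix E: Proof of Theorem 2

We first prove that

$$R(T)/T\le C\,[\ell\eta+NKB\rho/m]. \tag{9}$$

This is trivial if $\eta>1$, so assume $\eta\le1$. Then $J\le2/\eta\le2/\delta$.

### 1) Failure of $\mathcal E$

By (F1), each of the $9NKqJ$ conditions in $\mathcal E$ fails with probability at most $2\exp(-2q)$. Since $\exp(2q)\ge q4^q\ge16qN^2K^2/\delta^2$, we get $\Pr(\mathcal E^c)\le\delta\le\eta$.

The failure event thus contributes at most $\eta JL$ to the expected regret of the epoch. The first frame, and the frame that delivers the seed, each cost at most $L\le\eta JL$. Call the remaining frames *ordinary*.

### 2) Regret of an ordinary frame on $\mathcal E$

Let $X=\sum_{a\text{ awake}}(z(a)+H)$, where $z(a)$ is the label adopted in this frame. We apply Lemma 2 to three kinds of cost.

- The anchor and the arm prescribed for a message have gap at most $6\eta H$. Together they cost at most $6\eta HL$.
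- Each awake arm is prescribed in at most $N+1$ measurement and veto windows. These cost at most $6(N+1)m\eta X\le12qm\eta X$.
- A speaker $n$ proposes positive labels only on $S^n$, so it beeps at most $1+q+q|S^n|\le3q|S^n|$ times. For every $a\in S^n$, (3) gives $d\le B+g^n(a)+2\eta\le B+7\eta(z(a)+H)$. Thus $|S^n|d\le KB+7\eta X$, and the beeps cost at most $30\eta L+18q(KB+7\eta X)$.

The regret of the frame is therefore at most

$$C(\eta HL+qm\eta X)+18KqB\cdot\mathbf 1\{\text{there is a speaker}\}. \tag{10}$$

An arm with label $z$ is next awake $z+1$ frames later, and its last label in the epoch is at most $1/\eta\le J$. For each arm, the numbers $z+1$ thus sum to at most $2J$. Since $z+H\le H(z+1)$, the values of $X$ sum to at most $2KHJ$. So the first term of (10) sums to at most $C\eta HJL$ over the epoch.

### 3) Probability of a speaker

A speaker must be unsure. We show that, for each fixed frame,

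$$\Pr(\mathcal E,\ \text{the frame is ordinary and has a speaker})\le NK(18\rho+2^{-q}). \tag{11}$$

*Deterministic mode.* If $\sigma=0$, nobody is ever unsure. Otherwise, condition on the past at the slot that defines $U^n$, and on that slot's table and played arm. The numbers $g^n(a)$ are then fixed, and $U^n$ is a constant plus $(sZ_t+\sigma\xi^n_t)/D$. One of $s/D$ and $\sigma/D$ is at least $1/2$. Condition on the other noise variable, apply (F3), and take a union bound over $n$ and $a$.

*Seeded mode.* The awake sets depend on the seed, so we first remove them from the definition of $g^n$. For every arm, awake or not, let $\tilde y^n(a)$ be the average of $\mu_t(a)+sZ_t+\sigma\xi^n_t$ over its measurement window. Because the environment is oblivious and the windows are fixed, these numbers depend only on the noise.

On $\mathcal E$ they are within $\eta$ of the means, while sleeping arms have gap at least $2\eta H$. So no sleeping arm maximizes $\tilde y^n$, and

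$$g^n(a)=\max_{b\in\mathcal A}\tilde y^n(b)-\tilde y^n(a)\quad\text{for every awake }a .$$

Now condition on all the noise, with $\mathcal E$ holding. No $\omega^n$ is used before the first message, so the identity and time of the first speaker are fixed. Its seed is still uniform on the grid. An ordinary frame with a speaker comes after that message. For each pair $(n,a)$, the seed puts $v^n(a)$ at distance less than $\rho$ from an integer only if it lies in a fixed arc of length $2\rho$ modulo 1. This has probability at most $2\rho+2^{-q}$, which proves (11).

### 4) Summation

We have $Kq=L/(3m)$ and $NK2^{-q}\le\delta\le\eta$. By (10) and (11), the expected regret of an epoch is at most $CJL[\ell\eta+NKB\rho/m]$.

An epoch has length $JL\le2L/\eta\le2/\delta\le2T$. Complete the last epoch by holding the table constant. The epochs then cover at most $3T$ slots, which proves (9).

The choice of $m$ gives $D/\sqrt m\le K\delta m$, and hence $\eta\le c+5qK\delta m$. In seeded mode, $\eta\ge3Kqm\delta$ and $m\ge m'$ give

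$$\frac{NKB\rho}m\le\frac{NB\sigma}{\delta m^{5/2}}\le NK\delta m .$$

In deterministic mode, $m\ge m'$ gives

$$\frac{NKB\rho}m=\frac{5NK\sqrt q\,B\sigma}{Dm}\le5N\sqrt q\,K\delta m .$$

Since $N\le\ell$, both modes satisfy $R(T)/T\le C\ell q(c+K\delta m)$. Finally,

$$K\delta m\le K\delta+(KD^2\delta)^{1/3}+K\delta m',\qquad K\delta m'=\Psi .$$

This proves (4).

A controller runs the same frames with $m'=0$ and offset $0$, always adopts the proposals of agent 1, and never beeps. Parts (a) and (d) of Lemma 2 hold unchanged, and (10) holds without its last term. This gives (4) with $\Psi=0$. ∎

## References

[1] J. Xu, C. Tekin, S. Zhang and M. van der Schaar, "Distributed multi-agent online learning based on global feedback," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] W. Chang, M. Jafarnia-Jahromi and R. Jain, "Online learning for cooperative multi-player multi-armed bandits," *IEEE CDC*, 2022.

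[3] W. Chang and Y. Lu, "Optimal cooperative multiplayer learning bandits with noisy rewards and no communication," arXiv:2311.06210, 2023.

[4] K. Nguyen, R. Parada and W. Chang, "Improved multiplayer bandit algorithms for Bernoulli rewards," arXiv:2609.26213, 2026.

[5] L. Xu, J. Nguyen and W. Chang, "The price of decentralization in top-K arm identification," arXiv:2608.22120, 2026.

[6] Z. Peng, "Adapting to decision-relevant non-stationarity in decentralized heterogeneous bandits," arXiv:2609.16824, 2026.

[7] O. Besbes, Y. Gur and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NeurIPS*, 2014.

[8] R. Krishnamurthy and A. Gopalan, "On slowly-varying non-stationary bandits," arXiv:2110.12916, 2021.

[9] A. Slivkins and E. Upfal, "Adapting to a changing environment: the Brownian restless bandits," *COLT*, 2008.

[10] S. Bubeck and T. Budzinski, "Coordination without communication: optimal regret in two players multi-armed bandits," *COLT*, 2020.

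[11] A. Liu and M. Sellke, "The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication," *COLT*, 2022.

[12] S. Bubeck, Y. Li, Y. Peres and M. Sellke, "Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without," *COLT*, 2020.

[13] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[14] E. Boursier and V. Perchet, "SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[15] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.

[16] R. Holley and D. Stroock, "Simulated annealing via Sobolev inequalities," *Commun. Math. Phys.*, vol. 115, 1988.

[17] A. Rubinstein, "The electronic mail game: strategic behavior under 'almost common knowledge'," *Amer. Econ. Rev.*, vol. 79, 1989.

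[18] L. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, 2000.

[19] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.
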